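# When Is It Safe to Act with the Argmax of a Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods train a stochastic policy, but agents often act by taking its most probable action. We ask which policy updates justify this practice. For every tabular rule that updates each state from that state's own history of action-value differences, we prove a dichotomy. Either the argmax policy is at least as good as a fixed weighted average of the earlier iterates in every MDP, or there are MDPs in which all iterates are arbitrarily close to optimal and the argmax policy earns nothing. Among the order-preserving, action-gap preserving operators of Kumar et al. that act in this way, natural actor-critic is the only one that stays on the safe side. Argmax actor-critic is unsafe even with an exact critic, because its past critics can outvote one another in a Condorcet cycle. Expected actor-critic with a fixed state distribution is safe exactly when there are two actions, while the true policy gradient is already unsafe with two.

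## 1 Introduction

In reinforcement learning, the policy that is optimized is often not the policy that is used. A softmax actor $\pi_k$ is trained, and the agent acts with $\mu_k(s)=\arg\max_a\pi_k(a|s)$.

Kumar et al. [10] found that this choice interacts with the update rule. Their argmax actor-critic (AAC) beats DQN on 26 Atari games when actions are sampled from $\pi_k$, and on 39 when they are $\epsilon$-greedy around $\mu_k$. They explain that $\mu_k$ picks the action that past critics have most consistently ranked first, which should filter out estimation error.

On this reading, each state holds an election in which the voters are the past critics. A policy, however, must make choices that fit together across states, and different states may be won by different coalitions of critics. This raises two questions:

1. If every policy seen during training is good, must the argmax policy be good?
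2. If not, which update rules make it so?

Convergence theorems do not answer these questions, since they concern $\pi_k$ or its limit. Our contributions are the following:

1. We prove a dichotomy for all local update rules and reduce it to a test on a single state.
2. We show that the test singles out natural actor-critic (NAC) among action-gap preserving operators. The argmax policy of NAC inherits the standard convergence bound with no loss.
3. We settle the question for AAC, expected actor-critic (EAC), and the on-policy policy gradient.

## 2 Background

We fix the action set $\{1,\dots,n\}$, with $n\ge2$. An MDP has a finite state set $\mathcal S$, transitions $P$, real rewards $r$, and a discount $\gamma\in[0,1)$. We write $V^\pi,Q^\pi,V^*$ for the usual value functions and $T^\pi$ for the Bellman operator on Q-functions. Inequalities between functions hold pointwise. The vector $e_a$ is the indicator of action $a$, and ties go to the smallest index.

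Policies are tabular softmax policies with $\theta_0=0$. A generalized policy update [10] with step-size $\alpha>0$ and fixed state distribution $d>0$ is

$$\theta_{k+1}(s,\cdot)=\theta_k(s,\cdot)+\alpha d(s)\,\Delta ,$$

where $\Delta$ is computed from $\pi=\pi_k(\cdot|s)$ and $q=Q_k(s,\cdot)$. Absorbing constant factors into $\alpha$, the three main instances are

$$\text{NAC: }\Delta=q,\qquad \text{EAC: }\Delta(a)=\pi(a)\big(q(a)-\pi\cdot q\big),\qquad \text{AAC: }\Delta=e_{\arg\max q}-\pi .$$

An update is *order-preserving* if $q(a)\ge q(b)$ implies $\Delta(a)\ge\Delta(b)$. Such an update does not decrease $\pi\cdot q$ [10, Lemma 1].

Unless stated otherwise, the critic is exact, meaning $Q_k=Q^{\pi_k}$, and $d$ is uniform. We regard the per-state step-size $\eta=\alpha d(s)$ as part of the rule.

The argmax $\mu$ of an arbitrary policy $\pi$ satisfies the generic bound

$$\|V^*-V^\mu\|_\infty\le\frac{n}{1-\gamma}\,\|V^*-V^\pi\|_\infty ,\tag{1}$$

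because $V^*(s)-V^\pi(s)\ge\frac1n\big(V^*(s)-Q^*(s,\mu(s))\big)$. We want to know when the way $\pi$ was trained removes the horizon factor.

## 3 Local Update Rules

A *history* of length $k$ is a sequence $h=(q_0,\dots,q_{k-1})$ of vectors in $\mathbb R^n$. Its first $j$ terms form $h_{<j}$.

**Definition 1.** *A* local rule *$F$ maps each history, including the empty one, to a distribution over actions with full support. It must be unchanged when each $q_j$ is shifted by its own constant. In an MDP it generates the policies*

$$\pi_k(\cdot|s)=F(h_s),\qquad h_s=\big(Q^{\pi_0}(s,\cdot),\dots,Q^{\pi_{k-1}}(s,\cdot)\big).$$

No continuity or symmetry is assumed, and the rule may have unlimited memory. NAC, EAC and AAC are local. So are EAC and AAC combined with momentum or Adam.

Let $\mu(h)=\arg\max F(h)$. The *profile* $A(h)\in\mathbb R^k$ lists the advantage that each past critic assigned to the eventual winner:

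$$A_j(h)=q_j(\mu(h))-F(h_{<j})\cdot q_j,\qquad 0\le j<k .$$

We call $F$ *responsive* if, for every history $g=(e_1,\dots,e_1)$, including the empty one, the probability $F(g,e_1)(1)$ differs from both $F(g)(1)$ and $F(g,-e_1)(1)$. NAC, EAC and AAC are responsive, since for them the first of these numbers exceeds the other two.

## 4 Conditions for Safety

We begin with two definitions, which describe opposite extremes.

**Definition 2.** *A rule is* safe *at iteration $k\ge1$ if there are real weights $w_0,\dots,w_{k-1}$ summing to one such that, in every MDP,*

$$V^{\mu_k}\ge\sum_{j<k}w_jV^{\pi_j}.$$

Safety implies $V^*-V^{\mu_k}\le\|w\|_1\max_{j<k}(V^*-V^{\pi_j})$, with no dependence on the horizon. In all our positive examples, $w_j=1/k$.

**Definition 3.** *An* $\varepsilon$-trap *at iteration $k$ is an MDP with rewards in $[0,1]$ and a state $s_0$ such that*

$$V^{\pi_j}\ge(1-\varepsilon)V^*\ \text{ for all } j\le k,\qquad\text{but}\qquad V^{\mu_k}(s_0)=0<V^*(s_0).$$

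*A rule is* trappable *at iteration $k$ if it has an $\varepsilon$-trap for every $\varepsilon>0$.*

**Theorem 1.** *At each iteration $k\ge1$, every local rule is either safe or trappable, and not both. A responsive rule is safe if and only if there are weights summing to one such that*

$$\sum_{j<k}w_jA_j(h)\ge0\quad\text{for every history $h$ of length $k$.}\tag{2}$$

All proofs are in the appendix.

Theorem 1 leaves no middle ground. If near-optimal iterates guarantee the argmax policy any positive return, then a linear guarantee holds. Moreover, condition (2) involves no MDP. It asks that the rule's weighted regret against its own final choice never be negative. Negative regret is usually welcome in online learning, but here it can be turned into a loop that the argmax policy never leaves.

The main difficulty is that the histories in (2) are arbitrary. A trap must produce them as the exact Q-values of the rule's own iterates, at states that feed into one another.

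### 4.1 Natural Actor-Critic

Two rules pass the test with uniform weights. Their guarantees extend to non-uniform $d$ and to both kinds of inexact critic studied in [10].

**Theorem 2.** *Run NAC with any $n$, or EAC with $n=2$, using any $\alpha>0$ and any fixed $d>0$. The following hold in every MDP and for every $k\ge1$.*

1. *With an exact critic, $V^{\mu_k}\ge\frac1k\sum_{j<k}V^{\pi_j}$.*
2. *If $Q_{j+1}=(T^{\pi_{j+1}})^mQ_j$ and $T^{\pi_0}Q_0\ge Q_0$, then $Q^{\mu_k}\ge\frac1k\sum_{j<k}Q_j$.*
3. *If $Q_j$ is $Q^{\pi_j}$ plus fresh independent $\mathcal N(0,\sigma^2)$ noise in each entry, then*
$$\mathbb E\,V^{\mu_k}\ge\frac1k\sum_{j<k}\mathbb E\,V^{\pi_j}-\frac{2\sigma}{1-\gamma}\sqrt{\frac{\log(n|\mathcal S|)}{k}}.$$
4. *For NAC with an exact critic, rewards in $[0,1]$ and $\eta=\alpha\min_sd(s)$,*
$$V^*-V^{\mu_k}\le\frac1k\left(\frac{\log n}{\eta(1-\gamma)}+\frac1{(1-\gamma)^2}\right).$$

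The bound in part 4 is the one known for the stochastic policy [1]. Transferring it through (1) would cost a factor $n/(1-\gamma)$.

Kumar et al. prove convergence for a much larger family than NAC. Following their definition, we call $U:\mathbb R^n\to\mathbb R^n$ *action-gap preserving* if, for some $c>0$,

$$q(a)\ge q(b)\implies U(q)(a)-U(q)(b)\ge c\,\big(q(a)-q(b)\big).$$

Every such operator is order-preserving. We write $u\equiv v$ when $u-v$ is a constant vector.

**Theorem 3.** *Let $U$ be action-gap preserving, with $U(q)\equiv U(q')$ whenever $q\equiv q'$. Consider the update $\Delta=U(q)$ with any $\eta>0$. If $U(q)\equiv\kappa q$ for a constant $\kappa>0$, the rule is NAC and is safe at every iteration. Otherwise it is trappable at every sufficiently large iteration.*

Every rule in this family improves $\pi_k$ monotonically. Yet any nonlinearity, however slight, destroys the guarantee for $\mu_k$.

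### 4.2 Expected Actor-Critic

The restriction to two actions in Theorem 2 is necessary.

**Proposition 1.** *For $n\ge3$ and any $\eta>0$, EAC is trappable at every sufficiently large iteration.*

### 4.3 Argmax Actor-Critic

AAC ignores the size of the action gap. As a result, a single MDP can trap it for an arbitrarily long stretch of training.

**Proposition 2.** *Let $n\ge2$, $\eta>0$ and $k_0=\lceil10+8e^{2\eta}\rceil$. For every $K\ge k_0$ and $\varepsilon>0$, there is one MDP that is an $\varepsilon$-trap for AAC at all iterations $k_0,\dots,K$.*

## 5 Results on Small MDPs

Two small MDPs with two actions show how these failures arise.

### 5.1 A Condorcet Cycle

Place three states on a cycle. At each, the agent may exit, or pay a toll and move on. No exact critic favors moving at all three states when $\gamma$ is near one. However, the exit values change during training, so three successive critics can each object at a different state. Moving then wins everywhere by two votes to one.

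**Proposition 3.** *Let $n=2$ and $0<\eta\le1/2$. There are a six-state MDP and a constant $c>0$ such that, for all $\gamma$ close to one, AAC satisfies*

$$\|V^*-V^{\mu_3}\|_\infty\ge\frac{c}{1-\gamma}\max_{j\le3}\|V^*-V^{\pi_j}\|_\infty>0 .$$

The horizon factor in (1) is therefore attained after three updates.

### 5.2 On-Policy Policy Gradient

Gradient ascent on the expected return $J$ is EAC with $d$ replaced by the current discounted state distribution. It is not local, and it fails for a different reason: two states may give different weights to the same critic.

**Proposition 4.** *Let $n=2$, $k\ge2$ and $\alpha,\varepsilon>0$. The update $\theta_{j+1}=\theta_j+\alpha\nabla J(\theta_j)$, with a uniform initial state distribution, has a five-state $\varepsilon$-trap at iteration $k$.*

By Theorem 2, replacing the on-policy distribution with any fixed positive one removes all such traps. This is a provable benefit of leaving the gradient, as advocated in [10].

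| Update | Two actions | Three or more actions |
|---|---|---|
| NAC | safe | safe |
| Other operators in Theorem 3 | trappable | trappable |
| EAC, uniform $d$ | safe | trappable |
| AAC | trappable | trappable |
| On-policy gradient | trappable | not treated |

Table 1: Behavior of the argmax policy at all sufficiently large iterations.

## 6 Related Work

The closest work on deploying a stochastic policy deterministically is by Montenegro et al. [14]. They bound the cost of switching off additive noise in continuous control, under Lipschitz assumptions. Like (1), their deployment bound holds for every parameter, however it was learned. Our results show that for softmax policies the cost depends on the update rule.

Convergence theory for generalized updates now covers off-policy state distributions [11] and nonlinear functions of the advantage [13]. Laroche and Tachet des Combes [12] study AAC under the name cross-entropy update and show that it can decrease the value. These works concern the stochastic iterates. The failures in Theorem 3 and Proposition 3 occur while those iterates improve monotonically.

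Theorem 2 combines known ingredients. Summing per-state regrets through the performance difference identity [9] goes back to Even-Dar et al. [5], who use upper bounds on regret. We use a lower bound instead. The nonnegative regret of exponential weights and related potential-based learners is due to Gofer and Mansour [6]; see also [7]. The averaging of critic errors by NAC-like methods appears in [2; 15]. To our knowledge, the consequence for the argmax policy, its converse, and the resulting classification are new.

Chourasia and Singla [3] use voting rules to design ensembles of Q-functions. Our traps adapt the money pump argument [4], and the emergence of linear weights parallels Harsanyi's aggregation theorem [8].

## 7 Conclusion

Preserving the order of the actions makes the stochastic policy improve, but does not make its argmax reliable. Within the action-gap preserving family, that requires adding up the critics linearly.

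Our results are tabular and worst-case. The traps depend on the number of iterations and use discounts near one, so they do not contradict asymptotic convergence in a fixed MDP. They also concern the pure argmax: $\epsilon$-greedy exploration eventually leaves a loop, after a delay of order $1/\epsilon$.

## A Appendix

### A.1 Proof of the Dichotomy

Fix a local rule $F$ and $k\ge1$. The Bellman equation gives the performance difference identity [9]:

$$V^{\mu_k}(s)-V^{\pi_j}(s)=\sum_{s'}N(s,s')\,A_j(h_{s'}),\qquad N=(I-\gamma P^{\mu_k})^{-1}.\tag{3}$$

The matrix $N$ is nonnegative, has row sums $1/(1-\gamma)$, and does not depend on $j$.

A *value sequence* is a vector $(V^{\pi_j}(s))_{j<k}$ generated by $F$ at some state of some MDP. Let $L\subseteq\mathbb R^k$ be the span of all value sequences. It contains the all-ones vector $\mathbf 1$. Call a history *admissible* if $(q_j(a)-q_j(b))_{j<k}\in L$ for all $a,b$. Every history that occurs in an MDP is admissible.

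We first build an MDP whose learning progress supplies large, prescribed signals.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $D>0$ and a basis $(b^l)$ of $L$ with the following property. For every $\gamma$ close to one, some MDP with discount $\gamma$ and rewards in $[(1-\varepsilon)D,D]$ has states $z_l$ with*

$$(1-\gamma)V^{\pi_j}(z_l)=b^l_j\qquad(j<k).$$

*Proof.* Choose finitely many MDPs, each with a marked state, whose value sequences span $L$. Adding a constant to all rewards leaves the iterates unchanged and shifts a value sequence by a multiple of $\mathbf 1$. For large $D$ we can therefore move all rewards into $[(1-\varepsilon)D,D]$. After including the one-state MDP with constant reward $D$, the sequences still span $L$. Keep a basis.

Let one of these MDPs have discount $\beta$, transitions $P$ and marked state $z$. For $\gamma>\beta$, define new transitions by $\gamma P'=\beta P+(\gamma-\beta)\delta_z$, where $\delta_z$ is the point mass at $z$. Substitution in the Bellman equation shows that, for every policy, the new Q-function is

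$$Q'=Q+\frac{\gamma-\beta}{1-\gamma}V(z).$$

This is a constant shift, so the iterates are unchanged. Also $(1-\gamma)V'(z)=(1-\beta)V(z)$, which does not depend on $\gamma$. Take the disjoint union of the modified MDPs. □

We call this MDP the *clock*. Put $H=\gamma/(1-\gamma)$ and

$$\Sigma=\Big\{\textstyle\sum_l\lambda_lb^l:\ \lambda_l>0,\ \sum_l\lambda_l<1\Big\},$$

which is open in $L$. For $u=\sum_l\lambda_lb^l\in\Sigma$, write $\lambda(u)=\sum_l\lambda_l$.

A *$u$-exit* is an action with zero reward that moves to $z_l$ with probability $\lambda_l$, and otherwise to an absorbing state with zero reward. Its Q-value at iteration $j<k$ is $Hu_j$. Under any policy, its Q-value lies between $(1-\varepsilon)DH\lambda(u)$ and $DH\lambda(u)$. Adding states that lead into the clock does not affect the iterates inside it.

**Lemma 2.** *Every admissible history $h$ occurs, up to shifts, at a state of some MDP. In particular $A(h)\in L$. If $F$ is responsive, then $L=\mathbb R^k$.*

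*Proof.* Fix $y\in\Sigma$ and write $q(a)=(q_j(a))_{j<k}$. Add to the clock a state $s$ whose action $a$ is an exit with $u=y+(q(a)-q(1))/H$. These vectors lie in $\Sigma$ for large $H$, and $s$ sees $h$ up to shifts. Then $A_j(h)=Q^{\pi_j}(s,\mu(h))-V^{\pi_j}(s)$, so $A(h)\in L$.

Now let $F$ be responsive. We show that for each $i<k$, some vector in $L$ has its first nonzero entry at index $i$. For $i=0$ take $\mathbf 1$. Suppose $v$ works for $i<k-1$, scaled so that $v_i=1$.

For $t\in\mathbb R$, realize the admissible history $q_j=(1+tv_j)e_1$ at a state $s$, and put $p_j(t)=\pi_j(1|s)$. For $j\le i$, this probability does not depend on $t$. The vector with entries

$$u_j(t)=V^{\pi_j}(s)-Q^{\pi_j}(s,2)=p_j(t)(1+tv_j)$$

lies in $L$. Hence so does $u(t)-u(0)-p_itv$. This vector vanishes at all indices $j\le i$, and its next entry is

$$p_{i+1}(t)(1+tv_{i+1})-p_{i+1}(0)-p_itv_{i+1}.$$

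If $v_{i+1}\ne0$, then $t=-1/v_{i+1}$ gives $p_i-p_{i+1}(0)$. If $v_{i+1}=0$, then $t=-2$ gives $p_{i+1}(-2)-p_{i+1}(0)$. Both are nonzero by responsiveness. □

For a set $\mathcal H$ of admissible histories of length $k$, let $C(\mathcal H)\subseteq L$ be the convex cone generated by the vectors $-A(h)$ with $h\in\mathcal H$.

**Lemma 3.** *Suppose the closure of $C(\mathcal H)$ contains all value sequences of MDPs with nonnegative rewards. Then $F$ is trappable at iteration $k$. In the trap, $\mu_k$ started at $s_0$ visits only states whose history is in $\mathcal H$ up to shifts, and states whose actions are all identical.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ and take the clock of Lemma 1. The open set $\Sigma$ lies in the closure of $C(\mathcal H)$, so it contains a point

$$y=-\sum_{i=1}^{M}\nu_iA(h^i),\qquad\nu_i>0,\quad h^i\in\mathcal H.$$

Here $M\ge1$ because $0\notin\Sigma$. Scaling $y$ down, we may assume that $\nu_0=1-\sum_{i\ge1}\nu_i$ is nonnegative.

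*Construction.* Add states $s_0,\dots,s_M$. A *loop action* pays zero and moves to $s_i$ with probability $\nu_i$. Every action at $s_0$ is a loop action. At $s_i$ with $i\ge1$, the action $\mu(h^i)$ is a loop action, and every other action $a$ is an exit with

$$u=y+\big(q^i(a)-q^i(\mu(h^i))\big)/H .$$

These vectors lie in $\Sigma$ when $\gamma$ is close to one.

*The iterates.* We claim that $\pi_j(\cdot|s_i)=F(h^i_{<j})$ for all $i\ge1$ and $j\le k$. This holds for $j=0$. Assume it for some $j<k$, and consider the candidate values

$$v(s_0)=Hy_j,\qquad v(s_i)=Hy_j-A_j(h^i).$$

Under $v$, a loop action is worth $\gamma\sum_{i\ge0}\nu_iv(s_i)=\gamma(H+1)y_j=Hy_j$. So every action $a$ at $s_i$ is worth

$$Hy_j+q^i_j(a)-q^i_j(\mu(h^i)).\tag{4}$$

The average of (4) under $F(h^i_{<j})$ is $v(s_i)$. Thus $v$ solves the Bellman equation of $\pi_j$, and (4) equals $Q^{\pi_j}(s_i,a)$. This is a shift of $q^i_j$, which proves the claim for $j+1$.

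In particular, $\mu_k$ takes only loop actions, so $V^{\mu_k}(s_0)=0$.

*Near-optimality.* In the clock, every policy earns at least $(1-\varepsilon)V^*$. As $\gamma\to1$, every exit has $\lambda(u)\to\lambda(y)>0$. Hence

$$V^*(s_i)\le(1+o(1))\,DH\lambda(y).$$

For $j\le k$, the distributions $\pi_j(\cdot|s_i)$ have full support and do not depend on $\gamma$. The exit time $\tau$ is therefore almost surely finite, with a law independent of $\gamma$, so $\mathbb E\gamma^\tau\to1$. This gives

$$V^{\pi_j}(s_i)\ge(1-\varepsilon-o(1))\,DH\lambda(y).$$

For $\gamma$ close to one, we conclude that $V^{\pi_j}\ge(1-2\varepsilon)V^*$ at all states and that $V^*(s_0)>0$.

*Rewards in $[0,1]$.* Choose $\gamma'\in(\gamma,1)$ with $(1-\gamma')D\le\gamma'-\gamma$. Add absorbing states $\top$ and $\bot$ with rewards $1$ and $0$. Set all other rewards to zero, use the discount $\gamma'$, and define

$$\gamma'P'=\gamma P+(1-\gamma')\,r\,\delta_\top+\big(\gamma'-\gamma-(1-\gamma')r\big)\delta_\bot ,$$

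where $r$ is the old reward. Every policy keeps its Q-values at the old states. The result is a $2\varepsilon$-trap. □

**Proof of Theorem 1.** In an $\varepsilon$-trap, a safe rule would satisfy $0=V^{\mu_k}(s_0)\ge(1-\varepsilon\|w\|_1)V^*(s_0)$. This fails for small $\varepsilon$, so no rule is both safe and trappable.

Let $\overline C$ be the closure of $C(\mathcal H)$, where $\mathcal H$ consists of all admissible histories.

If $\mathbf 1\notin\overline C$, separation gives $w$ with $w\cdot\mathbf 1=1$ and $w\cdot A(h)\ge0$ for all admissible $h$. By (3), the rule is safe.

If $\mathbf 1\in\overline C$, use (3) to write any value sequence as

$$V^{\mu_k}(s)\,\mathbf 1+\sum_{s'}N(s,s')\big(-A(h_{s'})\big).$$

This lies in $\overline C$ whenever the rewards are nonnegative. By Lemma 3, the rule is trappable.

Finally, (2) implies safety by (3). Conversely, a safe rule falls in the first case. If it is responsive, every history is admissible by Lemma 2, so (2) holds. □

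We will use the following consequence, which lets us choose the histories in the trap.

**Corollary 1.** *Let $F$ be responsive and let $\mathcal H$ be a set of histories of length $k$. If no nonzero $w$ satisfies $w\cdot A(h)\ge0$ for all $h\in\mathcal H$, then the conclusion of Lemma 3 holds.*

*Proof.* All histories are admissible by Lemma 2. By separation, the closure of $C(\mathcal H)$ is $\mathbb R^k$. □

Below we only use histories with a unique argmax, so the failures of $\mu_k$ do not depend on how it breaks ties.

### A.2 Proof of Theorem 2

Fix a state $s$ and put $\eta_s=\alpha d(s)$. We first show that, for any sequence of critics, with $q_j=Q_j(s,\cdot)$ and $\pi_j=\pi_j(\cdot|s)$,

$$\sum_{j<k}\big(q_j(\mu_k(s))-\pi_j\cdot q_j\big)\ge0.\tag{5}$$

For NAC, let $\Phi(\theta)=\log\big(\frac1n\sum_ae^{\theta(a)}\big)$. This function is convex, its gradient is the softmax, and $\Phi(0)=0$. Hence

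$$\eta_s\sum_{j<k}\pi_j\cdot q_j\le\Phi(\theta_k)\le\eta_s\sum_{j<k}\pi_{j+1}\cdot q_j.\tag{6}$$

Since $\Phi(\theta_k)\le\max_a\theta_k(a)=\eta_s\sum_jq_j(\mu_k(s))$, we obtain (5).

For EAC with two actions, let $a=\mu_k(s)$, and let $x_j$ be the logit of $a$ minus that of the other action. The function $\psi(x)=x-e^{-x}$ is increasing and concave, with $\psi'(x_j)=1/\pi_j(a)$. Therefore

$$2\eta_s\big(q_j(a)-\pi_j\cdot q_j\big)=\psi'(x_j)(x_{j+1}-x_j)\ge\psi(x_{j+1})-\psi(x_j).$$

Summing gives (5), because $x_k\ge0=x_0$.

*Part 1.* Average (3) over $j$ and apply (5).

*Part 2.* Both updates are order-preserving. So $T^{\pi_j}Q_j\ge Q_j$ implies $T^{\pi_{j+1}}Q_j\ge Q_j$. Applying the monotone operator $(T^{\pi_{j+1}})^m$ gives $T^{\pi_{j+1}}Q_{j+1}\ge Q_{j+1}$, so the inequality holds for all $j$. With $\bar Q=\frac1k\sum_jQ_j$, inequality (5) yields

$$T^{\mu_k}\bar Q\ge\frac1k\sum_jT^{\pi_j}Q_j\ge\bar Q.$$

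Iterating $T^{\mu_k}$ gives $Q^{\mu_k}\ge\bar Q$.

*Part 3.* Let $\xi_j$ be the noise, and put $Z(s,a)=\frac1k\sum_j(e_a-\pi_j(\cdot|s))\cdot\xi_j(s,\cdot)$. By (5), the true advantages of $\mu_k(s)$ average to at least $-\max Z$. The performance difference identity gives

$$V^{\mu_k}\ge\frac1k\sum_jV^{\pi_j}-\frac{\max Z}{1-\gamma}.$$

Given the past, each term in the sum defining $Z(s,a)$ is a centered Gaussian with variance at most $2\sigma^2$. So $Z(s,a)$ is sub-Gaussian with variance proxy $2\sigma^2/k$, and $\mathbb E\max Z\le2\sigma\sqrt{\log(n|\mathcal S|)/k}$.

*Part 4.* We follow the argument of [1]. Policy improvement gives $\pi_{j+1}\cdot q_j\le V^{\pi_{j+1}}(s)$. Combining this with (6) and $\Phi(\theta_k)\ge\theta_k(a)-\log n$, we get for every action $a$

$$\sum_{j<k}\big(Q^{\pi_j}(s,a)-V^{\pi_j}(s)\big)\le\frac{\log n}{\eta}+\frac1{1-\gamma}.$$

The performance difference identity for an optimal policy now bounds $V^*-\frac1k\sum_jV^{\pi_j}$ by the stated quantity. Part 1 completes the proof. □

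### A.3 Proofs for the Unsafe Rules

For the rules in Theorem 3 and Proposition 1, one history with negative unweighted regret rules out all choices of weights.

**Lemma 4.** *Let $F$ be responsive, and suppose that:*

*(a) inserting a zero vector anywhere in a history does not change $F$;*

*(b) for some $M>0$, action 1 is the unique argmax after each of $(e_1)$, $(Me_1,-e_1)$ and $(-e_1,Me_1)$;*

*(c) some history $h^\circ$ with a unique argmax has $\sum_jA_j(h^\circ)<0$.*

*Then $F$ is trappable at every sufficiently large iteration.*

*Proof.* Suppose $w\ne0$ satisfies $w\cdot A(h)\ge0$ for all histories of length $k$ with a unique argmax. By (a), we can place a short history at any increasing sequence of times and fill the other times with zeros. The added entries of the profile are zero.

Placing $(e_1)$ at time $j$ shows that $w_j\ge0$. The other two histories in (b) have profiles with signs $(+,-)$ and $(-,+)$. They give $w_i\le Bw_j$ for all $i,j$, with $B\ge1$ independent of $k$. After scaling, all weights lie in $[1,B]$.

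Let $\ell$ be the length of $h^\circ$. Choose $\delta>0$ with $\sum_jA_j(h^\circ)+\delta\|A(h^\circ)\|_1<0$. If $k\ge\ell\lceil B/\delta\rceil$, then some $\ell$ weights lie in one interval $[x,x+\delta]$ with $x\ge1$. Placing $h^\circ$ at those times gives a history $h$ with

$$w\cdot A(h)\le x\sum_jA_j(h^\circ)+\delta\|A(h^\circ)\|_1<0.$$

This is a contradiction, so Corollary 1 applies. □

**Proof of Theorem 3.** The linear case follows from Theorem 2. In general, equal entries of $q$ give equal entries of $U(q)$. Hence $U(0)\equiv0$, and $U(te_a)\equiv\phi_a(t)e_a$ with $\phi_a(t)/t\ge c$ for $t\ne0$. This gives responsiveness and conditions (a) and (b) of Lemma 4. It remains to prove (c) when $U$ is not of the stated form.

Put $\kappa_a=\phi_a(1)$. For $q\in\mathbb R^n$ and $B>\max_aU(q)(a)$, define $\nu_a=(B-U(q)(a))/\kappa_a>0$. Then

$$U(q)+\sum_a\nu_aU(e_a)\equiv0.\tag{7}$$

Suppose that $q+\nu\equiv0$ for all such $q$ and $B$. Varying $B$ shows that all $\kappa_a$ equal one number $\kappa$, and then $U(q)\equiv\kappa q$. We may therefore fix $q$, $B$ and actions $a,b$ with

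$$q(a)+\nu_a-q(b)-\nu_b=-g<0.$$

Consider the following history. It starts with $Me_b$, continues with $R$ rounds, and ends with $M'e_a$. Round $t$ consists of $q$ followed by $\lfloor t\nu_i\rfloor-\lfloor(t-1)\nu_i\rfloor$ copies of $e_i$ for each action $i$. The rounds contain at most $R\Lambda$ steps, where $\Lambda=1+\sum_i\nu_i$.

By (7), the logits during the rounds stay within a bounded distance of $\eta\phi_b(M)e_b$, up to constant shifts. The bound does not depend on $M$ or $R$. So we can choose $M$, independently of $R$, such that $|\pi_j\cdot q_j-q_j(b)|\le g/(2\Lambda)$ at all these steps. We can then choose $M'$, also independently of $R$, such that $a$ is the unique final argmax.

The first entry of the profile is negative and the last is at most $M'$. Over the rounds, $\sum_j(q_j(a)-q_j(b))\le1-Rg$. Hence

$$\sum_jA_j\le M'+1-Rg/2,$$

which is negative for large $R$. □

**Proof of Proposition 1.** Condition (a) of Lemma 4 is clear. Under the input $te_1$, the difference $\theta(1)-\theta(b)$ changes by $\eta t\,\pi(1)(1-\pi(1)+\pi(b))$ for each $b\ne1$. This gives (b) for large $M$.

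For (c), note that any logit increment $v$ with zero sum is produced by the input $q(a)=v(a)/(\eta\pi(a))$, which has $\pi\cdot q=0$. Apply the following increments to the first three logits:

$$(0,M,-M),\quad(-1,1,0),\quad(0,-M,M),\quad(2,-2,0).$$

The final logits are $(1,-1,0,\dots,0)$, so action 1 is the unique argmax. Moreover,

$$\eta\sum_jA_j=-\big(n-2+e^M+e^{-M}\big)+2\big(1+e^2+(n-2)e\big),$$

which is negative for large $M$. □

**Proof of Proposition 2.** Call a positive multiple of $e_a$ a vote for $a$. Let $\mathcal H$ consist of the histories of length $K$ in which all terms are votes for action 1, except for at most one vote for action 2.

Let $x=\theta(1)-\max_{b\ne1}\theta(b)$. A vote for 1 raises $x$ by at least $\eta(1-\pi(1))\ge\eta/(1+e^x)$. A vote for 2 lowers it by at most $2\eta$, so $x\ge-2\eta$ throughout.

Put $\ell=\lfloor4(1+e^{2\eta})\rfloor+1$. Any $\ell$ consecutive votes for 1 end with $x>2\eta$, and from then on $x$ stays positive. The first $k_0\ge2\ell$ votes contain such a run. Thus action 1 is the unique argmax at all times $k_0,\dots,K$.

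Now let $w\ne0$ and pick $j$ with $w_j\ne0$. Take $q_i=e_1$ for $i\ne j$. Take $q_j=te_2$ if $w_j>0$, and $q_j=te_1$ if $w_j<0$. The iterates do not depend on $t>0$, so $w\cdot A(h)\to-\infty$ as $t\to\infty$.

Corollary 1 gives an $\varepsilon$-trap at iteration $K$ built from $\mathcal H$. Started at $s_0$, each of $\mu_{k_0},\dots,\mu_K$ behaves exactly as $\mu_K$ does. □

### A.4 Proofs for the Small MDPs

Both MDPs have an absorbing state $\bot$ with zero reward, which every policy with full support reaches almost surely. For such policies, the values and the expected visit counts outside $\bot$ are continuous up to $\gamma=1$.

**Proof of Proposition 3.** We first take $\gamma=1$.

At state $z_1$, action 1 pays $M>0$, action 2 pays zero, and both lead to $\bot$. At state $z_2$, both actions pay zero, action 1 leads to $z_1$, and action 2 leads to $\bot$. Action 1 is always greedy at both states. They therefore share one strictly increasing sequence $p_j=\pi_j(1|z_l)$, which does not depend on $M$. Their values are $Mp_j$ and $Mp_j^2$.

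The states $s_0,s_1,s_2$ are indexed modulo 3. At $s_i$, the action *move* pays $-1$ and leads to $s_{i+1}$. We will choose the action *exit* so that, for $j=0,1,2$, the value $V^{\pi_j}(s_i)$ equals

$$v_j(i)=2\big((i-j)\bmod3\big)+M(p_j+p_j^2)/3.$$

The advantage of moving is then $a_j(i)=-1+v_j(i+1)-v_j(i)$. It equals $-5$ if $(i-j)\bmod3=2$, and $+1$ otherwise. Each state thus receives two votes to move and one to exit.

Let $x_j(i)$ be the logit of move minus that of exit under these votes. It satisfies

$$x_{j+1}=x_j+\eta\big(\operatorname{sign}a_j-\tanh(x_j/2)\big),\qquad x_0=0.$$

Hence $|x_1|=\eta$, $|x_2|\le2\eta$, and $x_3\ge\eta(1-3\eta/2)>0$.

For the Bellman equation to hold, the exit at $s_i$ must be worth $v_j(i)-e^{x_j(i)}a_j(i)$. Since $p_0,p_1,p_2$ are distinct, interpolation writes this as

$$c_0+(M/3+c_1)p_j+(M/3+c_2)p_j^2,$$

where $c_0,c_1,c_2$ depend on $i$ but not on $M$. Let the exit pay $c_0$, lead to $z_l$ with probability $1/3+c_l/M$ for $l=1,2$, and lead to $\bot$ otherwise. These are valid probabilities for large $M$. By induction on $j$, the values and votes are as prescribed.

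All votes are strict, so AAC produces the same $\pi_0,\dots,\pi_3$ for every $\gamma$ close to one. The policy $\mu_3$ always moves, so $V^{\mu_3}(s_i)=-1/(1-\gamma)$. Meanwhile $V^*$ and $V^{\pi_0},\dots,V^{\pi_3}$ stay bounded as $\gamma\to1$, and $\pi_0$ is suboptimal at $z_1$. □

**Proof of Proposition 4.** The states are $u,z,s_1,s_2,\bot$. For positive parameters $\delta,c,t$, the rewards and transitions are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $u$ | reward $1/2$, go to $s_2$ | reward $0$, go to $s_1$ |
| $z$ | reward $1/2$, go to $\bot$ | reward $0$, go to $\bot$ |
| $s_1$ | reward $-\delta c$, go to $s_2$ | reward $0$, go to $z$ with probability $2\delta$, else to $\bot$ |
| $s_2$ | reward $-\delta c$, go to $s_1$ | reward $\delta t$, go to $\bot$ |

Let $N_j(s)$ be the expected discounted number of visits to $s$ under $\pi_j$. By the policy gradient theorem, $x_j(s)=\theta_j(s,1)-\theta_j(s,2)$ satisfies

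$$x_{j+1}(s)-x_j(s)=2\alpha N_j(s)\,\pi_j(1|s)\big(Q^{\pi_j}(s,1)-V^{\pi_j}(s)\big).$$

The iterates $\pi_0,\dots,\pi_k$ are continuous in $(\gamma,\delta)$. At $(\gamma,\delta)=(1,0)$, the policies at $s_1$ and $s_2$ stay uniform. The states $u$ and $z$ both have visit count $1/5$ and action gap $1/2$. They therefore share one strictly increasing probability $p_j$ of action 1, which does not depend on $c$ or $t$. Solving the flow equations gives

$$N_j(s_1)=\frac{10-2p_j}{15},\qquad N_j(s_2)=\frac{8+2p_j}{15}.$$

As $(\gamma,\delta)\to(1,0)$, the scaled values $V^{\pi_j}(s_i)/\delta$ tend to the solution of

$$v_1=\tfrac12(p_j-c+v_2),\qquad v_2=\tfrac12(t-c+v_1),$$

which has $v_1-v_2=(p_j-t)/3$. Consequently,

$$\frac{x_k(s_1)}{\alpha\delta}\to\sum_{j<k}\frac{10-2p_j}{15}\Big(\frac{t-p_j}3-c\Big),\qquad\frac{x_k(s_2)}{\alpha\delta}\to\sum_{j<k}\frac{8+2p_j}{15}\Big(\frac{p_j-t}3-c\Big).$$

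Take $t=\frac1k\sum_{j<k}p_j$. Then $W=\sum_{j<k}(p_j-t)^2$ is positive because $k\ge2$, and both limits are at least $2W/45-ck$. With $c=W/(45k)$, both are positive. So for all $(\gamma,\delta)$ near $(1,0)$ with $\delta>0$, the policy $\mu_k$ alternates between $s_1$ and $s_2$ forever.

Fix such a small $\delta$ and add $\delta c$ to every reward, including at $\bot$. The iterates are unchanged, the rewards lie in $[0,1]$, and $V^{\mu_k}(s_1)=0$. As $\gamma\to1$, both $V^*$ and each $V^{\pi_j}$ with $j\le k$ equal $\delta c/(1-\gamma)+O(1)$ at every state. For $\gamma$ close to one, this MDP is an $\varepsilon$-trap. □
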